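# The Exact Domain of Analyticity of the Endpoint Kernel of Kinetic Schrödinger Bridges on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kinetic Schrödinger bridge with latent velocities on a compact Lie group $\mathsf G$ is calibrated through one function, the observed endpoint kernel. On a torus this kernel is a wrapped Gaussian, and therefore entire. We ask how much of this regularity survives on a non-Abelian group, where no formula is known. For friction $\gamma$ and horizon $T$, we prove that the largest invariant tube in $\mathsf G_{\mathbb C}$ to which the kernel extends is
$$\{ge^{iH}:\|\operatorname{ad}H\|<\kappa\},\qquad \kappa=\sqrt2\,\operatorname{arccosh}(e^{\gamma T}).$$
The constant is the same for every group and every bi-invariant metric. In the direction of a highest coroot, the kernel blows up to order $2h^\vee-2$, where $h^\vee$ is the dual Coxeter number. The singularity disappears if the initial velocity is observed. As an application, on semisimple groups the optimal worst-case path-law error of calibration with a convolution kernel of bandwidth $L$ is $e^{-(\kappa+o(1))L}$.

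**Keywords:** Schrödinger bridge, Lie group, kinetic Ornstein–Uhlenbeck process, analytic continuation, Peter–Weyl expansion

## 1 Introduction

Distributions of torsion angles, rotations and unitary operators live on compact Lie groups. Zhang, Zhao and Ma [1] transport such distributions by Schrödinger bridges over the kinetic reference process
$$\dot g_t=g_t\xi_t,\qquad d\xi_t=-\gamma\xi_t\,dt+\sqrt{2\gamma}\,dW_t \tag{1.1}$$
on $\mathsf G\times\mathfrak g$. Only the group coordinate is constrained at the endpoints.

Let $Q$ be the law of (1.1) started from its Haar–Gaussian equilibrium. The pair $(g_0,g_T)$ has a density $k(x^{-1}y)$, which we call the *endpoint kernel*. For continuous positive marginal densities $\rho_0,\rho_T$, the bridge is
$$\Gamma^*(dx\,dy)=\varphi_0(x)\,k(x^{-1}y)\,\varphi_T(y)\,dx\,dy,\qquad P^{\rm SB}=\int Q^{x,y}\,\Gamma^*(dx\,dy). \tag{1.2}$$
Here $Q^{x,y}$ is $Q$ conditioned on the endpoints. The factors $\varphi_0,\varphi_T$ are bounded above and below and are unique up to reciprocal scaling [1, Theorem 3.2].

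On a torus, $k$ is a wrapped Gaussian, and [1] calibrates the bridge directly from it. On a non-Abelian group, [1] turns to a sample-based method because $k$ is not explicit. However, the lack of a formula need not signal different behavior. The heat kernel, for instance, is entire and has Gaussian Fourier decay on every compact group [2]. This suggests a question:

> *Is the kinetic endpoint kernel of a non-Abelian group as regular as that of a torus? If not, exactly how regular is it?*

We show that it is less regular, and that the loss is given by a universal closed formula.

**Contributions.**

(i) **Exact domain of analyticity.** The kernel is always real analytic, and its maximal tube has width $\kappa=\sqrt2\operatorname{arccosh}(e^{\gamma T})$ in the seminorm $\|\operatorname{ad}H\|$. It is entire if and only if $\mathsf G$ is Abelian.

(ii) **Order and origin of the singularity.** We find the exact order of blow-up along a highest coroot. We also prove that the kernel conditioned on the initial velocity is entire.

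(iii) **Sharp consequences for the bridge.** We obtain the optimal tube for the propagated Schrödinger factors and the exact exponential rate of band-limited calibration.

## 2 Related Work

**Kinetic and Lie group Schrödinger bridges.** Chiarini et al. [3] studied the Euclidean kinetic Schrödinger problem with position marginals. Kong and Tao [4] analyzed kinetic Langevin sampling on Lie groups. The closest work is [1], whose Appendix C.2 proves that the state transition density of (1.1) is smooth and that the group transition density is strictly positive. We use this positivity. Mahmood, Halder and Akhtar [5] treated a Brownian reference and computed bridges on $SO(3)$ by truncating the character series of the heat kernel. Theorem 3.5 gives the exact cost of such a truncation for the kinetic reference.

**Regularity of kinetic equations.** In flat space, kinetic Fokker–Planck equations have an ultra-analytic smoothing effect [6]. Hypoelliptic regularity in curved geometry is developed in [7, 8]. Wilkinson and Pumir [9] studied the spin-one correlation function of (1.1) on $SO(3)$. At weak friction they found a decay rate governed by the number $\ell=(\sqrt{17}-1)/2$. This number solves $\ell(\ell+1)=2j(j+1)$ at $j=1$, and our factor $\sqrt2$ can be read as the high-frequency form of that doubling. To our knowledge, neither the domain of analyticity of $k$ nor the high-frequency decay rate of its Fourier coefficients has been determined for any non-Abelian group.

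**Tools and position of this work.** Quasi-invariance under multiplication by a deterministic path goes back to Albeverio and Høegh-Krohn [10]; see [11] for quasi-invariance of Kolmogorov diffusions. The correspondence between Fourier decay and invariant tubes is due to Lassalle [12]. Tubes cut out by root inequalities also occur as Akhiezer–Gindikin crowns [13]. Our density bounds use the standard combination of Malliavin integration by parts [14] and Sobolev embedding. The new ingredients are an optimal complex translation applied on both sides of the path, and the asymptotic analysis of its Girsanov weight at the critical strength.

## 3 Methodology

Throughout, $\mathsf G$ is compact and connected, of dimension $d$, with an $\operatorname{Ad}$-invariant inner product on $\mathfrak g$. Densities refer to normalized Haar measure. Complete proofs are in the Appendix.

| Symbol | Meaning |
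|---|---|
| $k$ | Density of $g_T$ when $g_0=e$ and $\xi_0\sim\mathcal N(0,I)$ |
| $\pi_\lambda,\ \chi_\lambda,\ d_\lambda$ | Irreducible representation of highest weight $\lambda$, its character and its dimension |
| $\Vert\operatorname{ad}H\Vert$ | Operator norm; for $H$ in a Cartan subalgebra $\mathfrak t$, the maximum of $\vert\alpha(H)\vert$ over roots $\alpha$ |
| $\kappa$ | $\sqrt2\operatorname{arccosh}(e^{\gamma T})$ |

### 3.1 The maximal tube

The law of $\xi$ is invariant under $\operatorname{Ad}$, sign change and time reversal. Hence $k$ is central and symmetric, and
$$\mathbb E\,\pi_\lambda(g_T)=\hat k_\lambda I,\qquad k=\sum_\lambda d_\lambda\hat k_\lambda\chi_\lambda,\qquad \hat k_\lambda\in\mathbb R .$$
A *tube* is a set $\mathsf G\exp(i\Omega)\subset\mathsf G_{\mathbb C}$, where $\Omega\subset\mathfrak g$ is open, connected, $\operatorname{Ad}$-invariant and contains $0$.

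**Theorem 3.1 (Exact domain of analyticity).** *For all $\gamma,T>0$, the kernel $k$ extends holomorphically to*
$$\Xi_\kappa=\{ge^{iH}:g\in\mathsf G,\ H\in\mathfrak g,\ \|\operatorname{ad}H\|<\kappa\}.$$
*Every tube to which $k$ extends is contained in $\Xi_\kappa$.*

The extension is built by translating paths in an imaginary direction. On a torus, the logarithm of the Girsanov weight is affine in the velocity, so the weight is always integrable. The Lie bracket adds a quadratic term, which limits the size of the translation. Optimizing its time profile gives $\operatorname{arccosh}(e^{\gamma T})$. Sharing it equally between left and right multiplication gives the factor $\sqrt2$.

### 3.2 The singularity and the latent velocity

Maximality follows from a more precise statement.

**Theorem 3.2 (Boundary singularity).** *Let $\theta$ be the highest root of a simple ideal of $\mathfrak g$, let $h^\vee$ be the dual Coxeter number of that ideal, and put $e_3=\theta^\vee/2$, so that $\theta(e_3)=1$. There is $C_*>0$ such that, as $s\uparrow1$,*
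$$k(e^{is\kappa e_3})\sim C_*(1-s)^{-(2h^\vee-2)},\qquad \sup_{\omega\in\mathbb R}\big|k(e^{(\omega+is\kappa)e_3})\big|=O\big((1-s)^{-(2h^\vee-2)}\big).$$

The proof shows that the singularity is produced by paths with large initial velocity, which wind many times around a closed geodesic. Fixing that velocity removes it.

**Proposition 3.3 (Observed initial velocity).** *For every $x\in\mathfrak g$, the density of $g_T$ given $(g_0,\xi_0)=(e,x)$ extends holomorphically to all of $\mathsf G_{\mathbb C}$.*

The finite width thus requires both noncommutativity and the latent-velocity formulation of [1].

### 3.3 Consequences for bridge calibration

**Corollary 3.4 (Schrödinger factors).** *For all continuous positive marginals, $\rho_0/\varphi_0$ and $\rho_T/\varphi_T$ extend holomorphically to $\Xi_\kappa$. For some smooth positive marginals, they extend to no larger tube.*

For semisimple $\mathsf G$, define
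$$\deg\lambda=\max\{\lambda(H):H\in\mathfrak t,\ \|\operatorname{ad}H\|\le1\}.$$
A function has *bandwidth $L$* if it is a combination of matrix coefficients with $\deg\lambda\le L$. Given a positive function $k'$, let $\Gamma'$ be the Schrödinger scaling of $k'(x^{-1}y)$ with marginals $\rho_0,\rho_T$, and put $P'=\int Q^{x,y}\,d\Gamma'$. The best worst-case error at bandwidth $L$ is
$$\mathcal E_L=\inf_{k'>0\text{ of bandwidth }L}\ \sup_{\rho_0,\rho_T}\|P'-P^{\rm SB}\|_{\rm TV},$$
where the supremum is over continuous positive densities.

**Theorem 3.5 (Band-limited calibration).** *If $\mathsf G\neq\{e\}$ is semisimple, then*
$$\lim_{L\to\infty}\frac1L\log\mathcal E_L=\lim_{L\to\infty}\frac1L\log\max_{\deg\lambda>L}|\hat k_\lambda|=-\kappa .$$
*Truncating the character series of $k$ attains this rate.*

## 4 Examples

We specialize the results to the groups used in [1].

**Tori.** Here $\hat k_\lambda=\exp\big(-(\gamma T-1+e^{-\gamma T})|\lambda|^2/\gamma^2\big)$. The kernel is entire, and frequencies up to $O(\sqrt{\log(1/\varepsilon)})$ give accuracy $\varepsilon$.

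**Rotations.** On $SO(3)$, $\deg\lambda$ is the spin. As a function of the rotation angle, $k$ extends to the strip $|\operatorname{Im}z|<\kappa$ and grows like an inverse square as $z\to i\kappa$ along the imaginary axis. Accuracy $\varepsilon$ requires bandwidth $(1+o(1))\kappa^{-1}\log(1/\varepsilon)$. For $\gamma T=0.01,\ 0.1,\ 1$, the widths are $\kappa\approx0.200,\ 0.643,\ 2.344$.

**Unitary groups.** On $U(n)$ with $n\ge2$, the tube consists of the invertible matrices with condition number below $e^\kappa$. This threshold is independent of $n$, while the order of the singularity is $2n-2$.

## 5 Limitations and Future Work

The results concern the equilibrium initial velocity and bi-invariant metrics. We do not track prefactors, so Theorem 3.5 does not say at which bandwidth its rate sets in. Nor does it address the cost of computing the coefficients $\hat k_\lambda$. It would be natural to seek the corresponding width on compact symmetric spaces, and for references with a potential force.

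## 6 Conclusions

The division into Abelian and non-Abelian regimes in [1] reflects an analytic property of the bridge. With latent velocities, noncommutativity replaces Gaussian Fourier decay by exponential decay. The exact rate depends only on the product of friction and horizon.

---

# Appendix

Replacing $(g_t,\xi_t)$ by $(g_{t/\gamma},\xi_{t/\gamma}/\gamma)$ and multiplying the inner product by $\gamma^2$ turns $(\gamma,T)$ into $(1,\gamma T)$. It does not change $k$ or $\|\operatorname{ad}H\|$. We therefore take $\gamma=1$ and $g_0=e$. Time integrals without limits run over $[0,T]$, and $c,C$ denote positive constants. We write $\eta_t=\operatorname{Ad}_{g_t}\xi_t$, so that $d\eta=\operatorname{Ad}_g d\xi$.

## A Technical Details Supporting the Main Text

### A.1 Tubes and Fourier coefficients

For a finite central measure $u$ with Fourier series $\sum d_\lambda\hat u_\lambda\chi_\lambda$, let $\Omega(u)$ be the interior of
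$$\Big\{H\in\mathfrak g:\sup_\lambda|\hat u_\lambda|\,\|\pi_\lambda(e^{iH})\|<\infty\Big\}.$$

**Lemma A.1 (cf. [12]).** *The set $\Omega(u)$ is convex and $\operatorname{Ad}$-invariant. If it contains $0$, then $\mathsf G\exp(i\Omega(u))$ is the largest tube to which $u$ extends holomorphically, and the series converges locally uniformly there.*

*Proof.* The number $\log\|\pi_\lambda(e^{iH})\|$ is the top eigenvalue of $i\,d\pi_\lambda(H)$. It is convex, invariant and positively homogeneous in $H$. This gives the first assertion.

If $0\in\Omega(u)$, then $|\hat u_\lambda|\le Ce^{-c|\lambda|}$. Near any point of $\Omega(u)$, the vectors $(1+\delta)H$ lie in a fixed simplex inside $\Omega(u)$, for some $\delta>0$. Hence
$$|\hat u_\lambda|\,\|\pi_\lambda(e^{iH})\|\le C|\hat u_\lambda|^{\delta/(1+\delta)},\tag{A.1}$$
which is summable against $d_\lambda^2$.

Conversely, suppose $u$ extends to a tube. The identity $\int u(gy)\pi_\lambda(g^{-1})\,dg=\hat u_\lambda\pi_\lambda(y)$ continues from $y\in\mathsf G$ to that tube, and its left side is bounded in $\lambda$. ∎

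### A.2 The critical profile

Put $\beta=\operatorname{arccosh}(e^T)=\kappa/\sqrt2$, and define
$$f(t)=\Big(\frac{e^T-\cosh(2t-T)}{\sinh T}\Big)^{1/2},\qquad w=\frac{\dot f}{f},\qquad b(t)=\frac{\sinh\beta}{e^T-\cosh(2t-T)} .$$
Direct calculation gives
$$f(0)=f(T)=1,\quad w(0)=1=-w(T),\quad \dot w+w^2=1-b^2,\quad bf^2\equiv b(0),\quad \int b\,dt=\beta. \tag{A.2}$$
For the last identity, a primitive of $b$ is $\frac12\log\frac{\sinh((\beta+2t-T)/2)}{\sinh((\beta-2t+T)/2)}$, whose endpoint values are $\mp\beta/2$.

Let $\widetilde{\mathbb E}_x$ denote expectation for the dynamics $d\xi=w\xi\,dt+\sqrt2\,dB$ with $\xi_0=x$.

**Lemma A.2.** *With $C_0=(e^T/2\pi)^{d/2}$, every nonnegative or integrable path functional $Z$ satisfies*
$$\mathbb E Z=C_0\int_{\mathfrak g}\widetilde{\mathbb E}_x\big[Z\,e^{-\frac14\int b^2|\xi|^2dt}\big]\,dx .$$
*In particular, $\mathbb E\exp\big(\frac s4\int b^2|\xi|^2dt\big)<\infty$ for every $s<1$.*

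*Proof.* Given $\xi_0=x$, Girsanov's theorem gives the log-density
$$-\tfrac12\int(1+w)\langle\xi,d\xi\rangle-\tfrac14\int(1-w^2)|\xi|^2dt .$$
By Itô's formula for $(1+w)|\xi|^2$ and (A.2), this equals $\frac12|x|^2+\frac{dT}2-\frac14\int b^2|\xi|^2dt$. Integrating against the Gaussian law of $x$ proves the identity.

Under $\widetilde{\mathbb E}_x$, the process $\xi-fx$ is centered Gaussian with a law independent of $x$. Hence $\widetilde{\mathbb E}_x\exp(-\frac{1-s}4\int b^2|\xi|^2dt)\le Ce^{-c|x|^2}$, which proves the last assertion. ∎

### A.3 Two-sided translation

Fix $H\in\mathfrak g$. Put $a=b/(2\beta)$, $a_0=a(0)=a(T)$, $H_t=\operatorname{Ad}_{g_t^{-1}}H$ and $\zeta_t=\langle H,H_t\rangle$. Define $R_z=\exp\sum_{n=1}^4z^nI_n$, where
$$\begin{aligned}
I_1&=\tfrac12\!\int\! a\big(\langle[H,\xi],d\xi\rangle-\langle[H,\eta],d\eta\rangle\big)-\tfrac12\!\int(a+\dot a)\langle H,d(\xi+\eta)+(\xi+\eta)dt\rangle-2a_0\langle H,\xi_0\rangle,\\
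I_2&=-\mathcal Q+\int\! a^2\langle[H,H_t],d\xi\rangle-\tfrac12a_0^2\dot\zeta_T-\tfrac12\!\int\!\big(a^2\dot\zeta+(a+\dot a)^2(|H|^2+\zeta)\big)dt-2a_0^2|H|^2,\\
I_3&=\tfrac12\!\int\! a^3\big(\langle(\operatorname{ad}H)^2\xi,H_t\rangle+\langle(\operatorname{ad}H)^2\eta,\operatorname{Ad}_gH\rangle\big)dt,\\
I_4&=-\tfrac14\!\int\! a^4|[H,H_t]|^2dt,\qquad\quad \mathcal Q=\tfrac14\!\int\! a^2\big(|[H,\xi]|^2+|[H,\eta]|^2\big)dt .
\end{aligned}$$

**Lemma A.3.** *If $\|\operatorname{ad}H\|<\kappa$, then $\mathbb E|R_{\pm i}|<\infty$ and $H\in\Omega(k)$. Moreover, for $\psi\in C(\mathsf G)$,*
$$\mathbb E[R_i\,\psi(g_T)]=\int\psi(g)\,k(ge^{iH})\,dg. \tag{A.3}$$

*Proof.* **Real $z$.** Let $A(t)=\int_0^ta$, so that $A(T)=\frac12$, and put $g'=e^{zAH}ge^{zAH}$. The velocity of this path is $\xi'=\operatorname{Ad}_{e^{-zAH}}(\xi+za(H_t+H))$. Since $\dot H_t=[H_t,\xi]$,
$$d\xi'+\xi'dt=\operatorname{Ad}_{e^{-zAH}}\big(\sqrt2\,dW+U\,dt\big),\qquad U=zU_1-z^2U_2,$$
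where
$$U_1=a[H_t-H,\xi]+(a+\dot a)(H_t+H),\qquad U_2=a^2[H,H_t].$$
As $U$ grows linearly in the Gaussian process $\xi$, Girsanov's theorem applies. Together with the shift of $\xi_0$, it shows that $g'$ has the reference law under the weight
$$\exp\Big(-\tfrac12\int\langle U,d\xi+\xi dt\rangle-\tfrac14\int|U|^2dt-2za_0\langle H,\xi_0\rangle-2z^2a_0^2|H|^2\Big).$$

This weight is $R_z$. The coefficients of $z$, $z^3$ and $z^4$ follow from invariance of the inner product. For $z^2$, use $\dot\zeta=\langle[H,H_t],\xi\rangle$ to get
$$|U_1|^2=a^2\big(|[H,\xi]|^2+|[H,\eta]|^2\big)-2a^2\langle[H_t,\xi],[H,\xi]\rangle+4a(a+\dot a)\dot\zeta+2(a+\dot a)^2(|H|^2+\zeta).$$
Then remove the quadratic cross term by the identity
$$\langle[H_t,\xi],[H,\xi]\rangle\,dt=\langle[H,H_t],d\xi\rangle-d\dot\zeta,$$
and integrate by parts, using $\dot\zeta_0=0$. This gives $I_2$. Since $g_T'=e^{zH/2}g_Te^{zH/2}$, we obtain
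$$\mathbb E[R_z\pi_\lambda(g_T)]=\hat k_\lambda\,\pi_\lambda(e^{-zH}),\qquad z\in\mathbb R. \tag{A.4}$$

**Complex $z$.** On the rectangle $|\operatorname{Re}z|<\delta$, $|\operatorname{Im}z|<1+\delta$,
$$\log|R_z|\le\delta|I_1|+(1+\delta)^2\mathcal Q+C\big(|I_2+\mathcal Q|+|I_3|+|I_4|\big).$$
Since $|\eta|=|\xi|$ and $2a^2=b^2/\kappa^2$,
$$\mathcal Q\le\frac{\|\operatorname{ad}H\|^2}{\kappa^2}\cdot\frac14\int b^2|\xi|^2dt .$$
By Lemma A.2, $e^{\mathcal Q}\in L^p$ for some $p>1$.

Each of $I_2+\mathcal Q$, $I_3$ and $I_4$ is a Brownian integral with bounded integrand plus $O(1+\sup|\xi|)$, so it has all exponential moments. The variable $I_1$ has some exponential moment, because its integrands grow linearly in $\xi$. By Hölder's inequality, $R_z$ has an integrable majorant on the rectangle when $\delta$ is small.

Thus (A.4) continues analytically to $z=\pm i$. In particular, $|\hat k_\lambda|\,\|\pi_\lambda(e^{iH})\|\le\mathbb E|R_{-i}|$. The hypothesis on $H$ is open, so $H\in\Omega(k)$. Finally, (A.4) at $z=i$ is (A.3) for matrix coefficients $\psi$, and these span a dense subspace of $C(\mathsf G)$. ∎

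### A.4 One-sided translation

Consider the dynamics $d\xi=w\xi\,dt+\sqrt2\,dB$, with $w$ as in (A.2) or with $w\equiv-1$. Let $A\in C^2[0,T]$ satisfy $A(0)=\dot A(0)=0$ and $A(T)=1$. For $V\in\mathfrak g$, put $V_t=\operatorname{Ad}_{g_t^{-1}}V$.

The path $e^{zA(t)V}g_t$ has velocity $\xi+z\dot AV_t$. It therefore solves the same equation, from the same initial state, with driving path $B+z\int_0^\cdot h^V dt$, where
$$\sqrt2\,h^V=(\ddot A-w\dot A)V_t+\dot A\,[V_t,\xi]. \tag{A.5}$$

## B Theoretical Proofs

### B.1 Proof of Theorem 3.2

Complete $e_3$ to a basis $e_1,e_2,e_3$ of the subalgebra $\mathfrak{su}(2)$ attached to $\theta$, with $[e_1,e_2]=e_3$ cyclically. Every root $\alpha\ne\pm\theta$ has $\alpha(e_3)\in\{0,\pm\frac12\}$. Hence there is an orthogonal decomposition
$$\mathfrak g=\mathfrak{su}(2)\oplus\mathfrak m\oplus\mathfrak p,$$
where $\mathfrak m$ is the centralizer of $\mathfrak{su}(2)$ and $(\operatorname{ad}e_j)^2=-\frac14$ on $\mathfrak p$. The identity $\sum_{\alpha>0}\alpha(\theta^\vee)=2h^\vee-2$ gives $\dim\mathfrak p=4h^\vee-8$. Put
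$$\mathfrak l=\ker\operatorname{ad}e_1=\mathbb Re_1\oplus\mathfrak m,\qquad N=\dim\mathfrak l^\perp=4h^\vee-6 .$$
Let $\mathsf L,\mathsf M$ be the connected subgroups with Lie algebras $\mathfrak l,\mathfrak m$. They are compact, being identity components of centralizers.

The operator $D=I+(\operatorname{ad}e_3)^2$ is $0$ on $\operatorname{span}(e_1,e_2)$, $1$ on $\mathbb Re_3\oplus\mathfrak m$, and $\frac34$ on $\mathfrak p$. Superscripts $1,2,3,\mathfrak m,\mathfrak p,\perp$ denote components along $e_1,e_2,e_3,\mathfrak m,\mathfrak p,\mathfrak l^\perp$.

Take $H=\kappa e_3$, $\frac12\le s\le1$ and $\varepsilon=1-s^2$. For $s<1$, Lemma A.3 applies to $sH$, whose weight is $R_{is}$.

**1. Separating the large velocity.** Work under $\widetilde{\mathbb E}_x$ with $x=re_1+y$, where $r\ge0$ and $y\perp e_1,e_2$. Then
$$\xi=f\,(re_1+X),\qquad \eta=f\,(re_1+Y),$$
$$X_t=y+\int_0^t\frac{\sqrt2}f\,dB,\qquad Y_t=y+\int_0^t\frac{\sqrt2}f\operatorname{Ad}_g dB .$$
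The process $X$ does not depend on $r$, and $Y$ has the same law as $X$.

Put $\mathcal A(X)=\frac{a_0}2\int\langle[H,X],dX\rangle$ and $J=\sqrt2\int a^2\langle[H,H_t],dB\rangle$. We use $af^2=a_0$ and $(\operatorname{ad}H)^2=\kappa^2(D-I)$, and integrate $\int a^2(w-\frac12)\dot\zeta\,dt$ by parts. This gives
$$\begin{aligned}
I_1&=\tfrac{a_0}2\,r\,\langle[H,e_1],\xi_T-\eta_T\rangle+\mathcal A(X)-\mathcal A(Y)+\mathcal L(X^3+Y^3),\\
I_2&=-\mathcal Q-\tfrac{a_0^2}2\big(\dot\zeta_T+3(\zeta_T-|H|^2)\big)+J+\int\varpi\zeta\,dt+\varpi_0,\\
I_3&=\tfrac{\kappa^2}2\int a^3f\big(\langle DX,H_t\rangle+\langle DY,\operatorname{Ad}_gH\rangle-\langle H,X+Y\rangle\big)dt,\\
\mathcal Q&=\tfrac14\int b^2|\xi|^2dt-\mathcal D,\qquad \mathcal D:=\tfrac18\int b^2f^2\big(\langle DX,X\rangle+\langle DY,Y\rangle\big)dt .
\end{aligned}$$
Here $\mathcal L$ is a continuous linear functional, $\varpi$ is a smooth function and $\varpi_0$ is a constant. All three are real and independent of $r,y$.

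Also write $\frac14\int b^2|\xi|^2dt=\nu r^2+rZ_1+Z_2$. The constant $\nu$ is positive, $Z_1=\frac12\int b^2f^2\langle e_1,X\rangle dt$ is centered Gaussian, and $Z_2=\frac14\int b^2f^2|X|^2dt$. Then
$$R_{is}\,e^{-\frac14\int b^2|\xi|^2dt}=e^{-\varepsilon\nu r^2}\,e^{S}\,\mathcal W_s,\qquad \mathcal W_s=e^{\Lambda_s-\varepsilon rZ_1-\varepsilon Z_2}, \tag{B.1}$$
where
$$\begin{aligned}
S&=\tfrac{isa_0}2\,r\,\langle[H,e_1],\xi_T-\eta_T\rangle+\tfrac{s^2a_0^2}2\big(\dot\zeta_T+3(\zeta_T-|H|^2)\big),\\
\Lambda_s&=-s^2\Big(\mathcal D+J+\int\varpi\zeta\,dt+\varpi_0\Big)+is\big(\mathcal A(X)-\mathcal A(Y)+\mathcal L(X^3+Y^3)\big)-is^3I_3+s^4I_4 .
\end{aligned}$$
The term $S$ vanishes when $g_T=e$, and $\Lambda_s$ contains no explicit factor $r$.

**2. Density estimates uniform in $r$.** Put $|V|_r=|V|+r|[e_1,V]|$. Take $A=(t/T)^2$ in (A.5), and let $\partial_V$ be the Malliavin derivative in the adapted direction $h^V$. For adapted integrands $u$,
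$$\partial_Vg_t=A(t)Vg_t,\qquad \partial_V\!\int\langle u,dB\rangle=\int\langle\partial_Vu,dB\rangle+\int\langle u,h^V\rangle dt .$$
Since $|[V_t,\xi]|=|[V,\eta]|$, we have $|h^V_t|\le C(1+|Y_t|)$ whenever $|V|_r\le1$. For Malliavin differentiable $Z$, define
$$\|Z\|_{1,p}=\|Z\|_p+\sup_{|V|_r\le1}\|\partial_VZ\|_p .$$

By the rules above and the Burkholder–Davis–Gundy inequality, these norms of $\Lambda_s$, $\frac d{ds}\Lambda_s$, $Z_1$ and $Z_2$ are at most $C_p(1+|y|)^2$, uniformly in $r$. Moreover,
$$|\mathcal W_s|\le C\exp\big(-\mathcal D/4+|J|+\varepsilon r|Z_1|\big).$$
Here $J$ has a bounded integrand. Also $\|e^{-\mathcal D/4}\|_p\le Ce^{-c|y|^2}$, because $\mathcal D\ge c|y|^2$ unless $\sup|X-y|>|y|/2$. Hölder's inequality, and differentiation in $s$ for the second bound, give
$$\|\mathcal W_s\|_{1,p}+\big\||\mathcal W_s|\big\|_{1,p}\le Ce^{-c|y|^2+C\varepsilon^2r^2},\qquad \|\mathcal W_s-\mathcal W_1\|_{1,p}\le C\varepsilon(1+r)e^{-c|y|^2+C\varepsilon^2r^2}. \tag{B.2}$$
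The constants may depend on $p$.

Fix $p>d$. For $g_*\in\mathsf G$, consider the chart $\Psi(v,u)=e^{v/(1+r)}e^ug_*$ on a small fixed ball in $\mathfrak l^\perp\oplus\mathfrak l$. We claim that the measure $\widetilde{\mathbb E}_x[Z;\,g_T\in\cdot\,]$ has a continuous density $q_Z$ satisfying, uniformly in $g_*$,
$$\|q_Z\circ\Psi\|_{C^{1-d/p}}\le C(1+r)^N(1+|y|)^p\,\|Z\|_{1,2p}. \tag{B.3}$$

Write $V\psi(g)=\frac d{dz}\psi(e^{zV}g)|_{z=0}$. The coordinate fields of $\Psi$ are combinations, with bounded coefficients, of $d$ such fields with $|V|_r\le1$. The Jacobian of $\Psi$ is comparable to $(1+r)^{-N}$. Morrey's inequality therefore gives
$$\|\psi\circ\Psi\|_{C^{1-d/p}}\le C(1+r)^{N/p}\Big(\|\psi\|_{L^p(\mathsf G)}+\sup_{|V|_r\le1}\|V\psi\|_{L^p(\mathsf G)}\Big). \tag{B.4}$$

Put $\delta_V=\int\langle h^V,dB\rangle$. The duality between the Malliavin derivative and the Itô integral [14, §1.3] reads
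$$\widetilde{\mathbb E}_x[Z\,(V\psi)(g_T)]=\widetilde{\mathbb E}_x[\psi(g_T)(Z\delta_V-\partial_VZ)] .$$
Taking $Z=1$ shows that $g_T$ has a density $q\in W^{1,1}$, with $Vq=-q\,\widetilde{\mathbb E}_x[\delta_V\mid g_T]$. Hence $\|V(q^{1/p})\|_{L^p}\le\|\delta_V\|_p\le C(1+|y|)$; to justify the chain rule, add a positive constant to $q$ and let it tend to zero. Applying (B.4) to $q^{1/p}$ gives
$$\sup q\le C(1+r)^N(1+|y|)^p .$$
For general $Z$, we have $q_Z=q\,\widetilde{\mathbb E}_x[Z\mid g_T]$ and $Vq_Z=q\,\widetilde{\mathbb E}_x[\partial_VZ-Z\delta_V\mid g_T]$. Their $L^p$ norms are at most $C(\sup q)^{1-1/p}(1+|y|)\|Z\|_{1,2p}$. A second application of (B.4) proves (B.3).

**3. A radial formula for the kernel.** Fix $\varepsilon>0$ so small that the factors $e^{C\varepsilon^2r^2}$ above are at most $e^{\varepsilon\nu r^2/2}$. Let $0\le\psi_\delta\le C\delta^{-d}$ be a central approximate identity supported within distance $\delta$ of $e$.

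Apply (A.3) to $g\mapsto\psi_\delta(ge^{-\omega e_3})$, and then apply Lemma A.2. The integrand is invariant under conjugation by $\exp(\mathbb Re_3)$. Polar coordinates in $\operatorname{span}(e_1,e_2)$ and (B.1) therefore give
$$\int\psi_\delta(ge^{-\omega e_3})k(ge^{isH})\,dg=C_1\int_0^\infty\!\!\int re^{-\varepsilon\nu r^2}\,\widetilde{\mathbb E}_{re_1+y}\big[e^S\mathcal W_s\,\psi_\delta(g_Te^{-\omega e_3})\big]\,dy\,dr,$$
with a constant $C_1>0$.

On the support of the test function, $|\operatorname{Re}S|\le C\delta(1+|\xi_T|)$. If $\omega=0$, then also $|S|\le C\delta(1+r)(1+|\xi_T|)$. With $p'$ conjugate to $p$,
$$\|\psi_\delta(g_Te^{-\omega e_3})\|_{p'}\le C\delta^{-d/p}(\sup q)^{1/p'} .$$
By Hölder's inequality and (B.2), replacing $e^S$ by $1$ when $\omega=0$ changes the right side by $O_\varepsilon(\delta^{1-d/p})$. For general $\omega$, take absolute values and replace $|e^S|$ by $1$ in the same way. Letting $\delta\to0$, with domination from (B.3), yields
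$$k(e^{isH})=C_1\iint re^{-\varepsilon\nu r^2}q_{\mathcal W_s}(e)\,dy\,dr,\qquad \big|k(e^{\omega e_3+isH})\big|\le C\int_0^\infty r(1+r)^Ne^{-\varepsilon\nu r^2/2}dr .$$
Since $(N+2)/2=2h^\vee-2$, the second formula proves the uniform bound in the theorem.

Put $\bar q_r=\int q_{\mathcal W_1}\,dy$. The first formula, (B.2) and (B.3) give
$$k(e^{isH})=C_1\int_0^\infty re^{-\varepsilon\nu r^2}\,\bar q_r(e)\,dr+O\big(\varepsilon^{-(N+1)/2}\big). \tag{B.5}$$
The weight $\mathcal W_1$ is complex, so it remains to exclude cancellation. Write $F=\int f\,dt$. We shall find a continuous, strictly positive, $4\pi$-periodic function $\Phi$ such that
$$r^{-N}\bar q_r(e)-\Phi(rF)\longrightarrow0\qquad(r\to\infty). \tag{B.6}$$
It suffices to consider sequences along which $rF\to\omega$ modulo $4\pi$.

**4. The high-velocity limit.** Fix $y$, and define
$$\vartheta_t=\int_0^tfX^1,\qquad \Theta_t=r\int_0^tf+\vartheta_t,\qquad \dot m=m\,fX^{\mathfrak m},\quad m_0=e,\qquad \bar g_t=e^{\Theta_te_1}m_t .$$
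In a faithful unitary representation, $n=g\bar g^{-1}$ solves $\dot n=n\dot K$, where $K_t=\int_0^tf\operatorname{Ad}_{\bar g}X^\perp$. The operator $\operatorname{ad}e_1$ is invertible on $\mathfrak l^\perp$, so the Riemann–Lebesgue lemma gives $\sup|K|\to0$ almost surely. Since $\dot n$ is bounded uniformly in $r$, integration by parts gives $\sup|g-\bar g|\to0$.

We may thus replace $g$ by $\bar g$ in $Y$, $J$, $\zeta$, $I_3$ and $I_4$, with errors that vanish in probability. Note that
$$\operatorname{Ad}_{\bar g^{\mp1}}H=\kappa(\cos\Theta\,e_3\pm\sin\Theta\,e_2),\qquad [H,\operatorname{Ad}_{\bar g^{-1}}H]=-\kappa^2\sin\Theta\,e_1 .$$
By the Riemann–Lebesgue lemma, the brackets of the continuous martingales
$$B,\qquad \int_0^\cdot\operatorname{Ad}_{\bar g}dB^\perp,\qquad \sqrt2\int_0^\cdot\sin\Theta\,\langle e_1/|e_1|,dB\rangle$$
converge to those of independent Brownian motions. The martingale central limit theorem [15, Theorem 7.1.4] gives joint convergence in law to such Brownian motions.

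Consequently $(X,Y,J)$ converges in law. We keep the same letters for the limit, in which:

- $Y^1=X^1$ and $Y^{\mathfrak m}=\operatorname{Ad}_mX^{\mathfrak m}$;
- $Y^\perp$ is a copy of $X^\perp$, independent of $X$;
- $J$ is a real Gaussian variable independent of $(X,Y)$.

The areas $\mathcal A(X),\mathcal A(Y)$ converge jointly with these variables. This follows from Lusin's theorem, because they are fixed measurable functions of paths whose laws do not depend on $r$. The Riemann–Lebesgue lemma is uniform on compact sets of paths. It shows that $\int\varpi\zeta\,dt$ and the two terms of $I_3$ containing $D$ tend to zero in probability, and that $I_4$ tends to a real constant. Thus $\mathcal W_1$ converges jointly to
$$\mathcal W_\infty=Ce^{-J}\exp\Big(-\mathcal D+i\big(\mathcal A(X)-\mathcal A(Y)+\mathcal L'(X^3+Y^3)\big)\Big),$$
where $\mathcal L'$ is again a real continuous linear functional.

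For large $r$, write $g_T=e^{v/(1+r)}\ell$ in a tubular neighborhood of $\mathsf L$, with $v\in\mathfrak l^\perp$ and $\ell\in\mathsf L$. Then $v/(1+r)\to0$ and $\ell\to\ell_\infty=e^{(\omega+\vartheta_T)e_1}m_T$. The exact relation $\eta_T=\operatorname{Ad}_{g_T}\xi_T$ gives
$$[v,e_1]+o(|v|)=Y_T-\operatorname{Ad}_\ell X_T+o(1).$$
Hence $v$ is tight and converges jointly to the vector $v_\infty\in\mathfrak l^\perp$ determined by
$$[v_\infty,e_1]=Y_T^\perp-\operatorname{Ad}_{\ell_\infty}X_T^\perp. \tag{B.7}$$

By (B.2), we can pass to the limit in expectations weighted by $\mathcal W_1$ and integrate over $y$. By (B.3), the functions $(1+r)^{-N}\bar q_r\circ\Psi$, with $g_*=e$, are bounded and equicontinuous. They therefore converge uniformly near the origin. Up to a fixed positive constant, $\lim r^{-N}\bar q_r(e)$ is the value at $(0,e)$ of the continuous density of $(v_\infty,\ell_\infty)$ under the complex measure $\mathcal W_\infty\,dy\,d\mathbb P$.

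**5. Positivity of the limit.** Put $\Delta=Y^\perp-X^\perp$. We first compute the weighted density of $(\Delta_T,\vartheta_T,m_T)$. We use an elementary fact.

> (G) If $(U,\Upsilon)$ is a centered real Gaussian pair and $U$ has a density $n_U$, then $\mathbb E[e^{i\Upsilon};U\in\cdot\,]$ has density $n_U(u)\exp\big(i\,\mathbb E[\Upsilon\mid U=u]-\frac12\operatorname{Var}(\Upsilon\mid U)\big)$. This is continuous, and positive at $u=0$.

The independent factor $e^{-J}$ contributes a positive constant. The remaining measure is a product over four blocks.

*The block $\mathfrak m$.* Since $|Y^{\mathfrak m}|=|X^{\mathfrak m}|$, the weight is $\exp(-\frac14\int b^2|fX^{\mathfrak m}|^2dt)$. By Lemma A.2 for $\mathsf M$, the weighted density of $m_T$ is a positive multiple of the endpoint kernel $k_{\mathsf M}$ of $\mathsf M$. This is continuous by Lemma A.3 and strictly positive by [1, Appendix C.2].

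*The block $\operatorname{span}(e_1,e_2)$.* The weight is $e^{i\Upsilon}$, where $\Upsilon$ is a real multiple of
$$\int(X^1d\Delta^2-\Delta^2dX^1)=2\int X^1d\Delta^2-X^1_T\Delta^2_T .$$
Apply (G) to $U=\Delta_T^2$ conditionally on $X^1$. Then average over $X^1$ given $\vartheta_T=\tau$; this conditional law is a fixed Gaussian law shifted linearly in $\tau$. The weighted density of $(\Delta^2_T,\vartheta_T)$ is therefore continuous and dominated by a Gaussian density. Its value $\varsigma(\tau)$ at $(0,\tau)$ is strictly positive.

*The block $\mathbb Re_3$.* The real quadratic weight turns $dy^3\,d\mathbb P$ into a finite multiple of a centered Gaussian law, under which $\Delta^3_T$ is nondegenerate. The phase is linear, so (G) applies.

*The block $\mathfrak p$.* Let $K_y$ be the density of $X^{\mathfrak p}_T$ under the weight $\exp\big(-\frac3{32}\int b^2f^2|X^{\mathfrak p}|^2dt+i\mathcal A(X^{\mathfrak p})\big)$, for the starting point $y\in\mathfrak p$. The corresponding density of $Y_T^{\mathfrak p}$ is $\overline{K_y}$. Hence $\Delta^{\mathfrak p}_T$ has weighted density
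$$u\longmapsto\iint K_y(x)\,\overline{K_y(x+u)}\,dx\,dy .$$
We have $|K|\le C$ and $\int|K_y|\,dx\le Ce^{-c|y|^2}$, so $K\in L^2$. The density is thus continuous, with value $\|K\|_2^2$ at zero.

To see that $K\ne0$, split $\mathfrak p$ into $\operatorname{ad}e_3$-invariant planes. Under $dy\,d\mathbb P$ with the real weight, the two coordinates in each plane are independent centered Gaussian processes. Given one of them, the area is linear in the other, so its characteristic function is positive. Hence $\iint K>0$.

We now return to (B.7). Evaluate the density at $(0,e)$ by smooth approximate identities, shrinking first the one in $\ell$ and then the one in $v$. Under $|\mathcal W_\infty|\,dy\,d\mathbb P$, the variable $\ell_\infty$ is independent of $X^\perp$ and has a bounded density. Replacing $\operatorname{Ad}_{\ell_\infty}$ by the identity in (B.7) therefore causes an error that vanishes in the first limit.

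The map $(\tau,m)\mapsto e^{\tau e_1}m$ is a covering of $\mathsf L$ by $\mathbb R\times\mathsf M$. Summing over its kernel gives
$$\lim r^{-N}\bar q_r(e)=\Phi(\omega):=C\sum_{\tau:\ e^{\tau e_1}\in\mathsf M}\varsigma(\tau-\omega)\,k_{\mathsf M}(e^{-\tau e_1}).$$
The sum runs over a lattice containing $4\pi\mathbb Z$, and its terms are positive with Gaussian decay. Thus $\Phi$ is continuous, positive and $4\pi$-periodic. This proves (B.6).

**6. Conclusion.** Let $\overline\Phi>0$ be the mean of $\Phi$. Insert (B.6) into (B.5) and rescale $r$ by $\varepsilon^{-1/2}$. The periodic factor averages to its mean, so
$$k(e^{isH})\sim\tfrac12\,C_1\overline\Phi\;\Gamma\big(\tfrac N2+1\big)\,(\varepsilon\nu)^{-(N+2)/2}.$$
Since $\varepsilon\sim2(1-s)$ and $(N+2)/2=2h^\vee-2$, the theorem follows. ∎

### B.2 Proof of Theorem 3.1

Lemmas A.1 and A.3 give the extension to $\Xi_\kappa$. Suppose that $\Omega(k)$ is larger than $\{\|\operatorname{ad}H\|<\kappa\}$. Being open and invariant, it then contains a dominant $H_1\in\mathfrak t$ with $\|\operatorname{ad}H_1\|>\kappa$. Thus $\theta(H_1)>\kappa$ for the highest root $\theta$ of some simple ideal.

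For small $t>0$, put $H_2=(\kappa e_3-tH_1)/(1-t)$. Then $0<\theta(H_2)<\kappa$, and $|\alpha(H_2)|\le\kappa/2+O(t)$ for every root $\alpha\neq\pm\theta$. Hence $H_2\in\Omega(k)$. By convexity, $\kappa e_3=tH_1+(1-t)H_2\in\Omega(k)$. This makes $k$ holomorphic near $e^{i\kappa e_3}$, contradicting Theorem 3.2. ∎

### B.3 Proof of Proposition 3.3

Write $\mathbb E_x$ for the reference expectation given $\xi_0=x$, and put $K_\lambda=\mathbb E_x\pi_\lambda(g_T)$. Fix $\varrho>0$. Use (A.5) with $w\equiv-1$, choosing $\dot A\in C_c^\infty(0,T)$ with $0\le\dot A\le\delta/t$ and $\int\dot A\,dt=1$. This is possible for every $\delta>0$.

By Hardy's inequality, the Cameron–Martin norm of $\xi_t-e^{-t}x$ satisfies
$$\tfrac12\int|\dot u+u|^2dt\ge\tfrac12\int|\dot u|^2dt\ge\tfrac18\int t^{-2}|u|^2dt\qquad(u(0)=0).$$
The covariance of the Gaussian vector $\dot A\xi\in L^2([0,T];\mathfrak g)$ therefore has norm at most $8\delta^2$. For $\delta$ small, $\mathbb E_x\exp(100\int|h^V|^2dt)$ is then bounded over $|V|\le\varrho$.

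It follows that the Girsanov weights
$$R'_z=\exp\Big(-z\int\langle h^V,dW\rangle-\tfrac{z^2}2\int|h^V|^2dt\Big)$$
satisfy $\mathbb E_x\sup_{|z|\le2}|R_z'|\le C_\varrho$. The identity $\mathbb E_x[R'_z\pi_\lambda(g_T)]=\pi_\lambda(e^{-zV})K_\lambda$ continues from real $z$ to $z=i$. Hence $\|\pi_\lambda(e^{-iV})K_\lambda\|\le C_\varrho$ for $|V|\le\varrho$.

Let $v$ be a unit highest weight vector. Each $\pi_\lambda(g)v$ is an eigenvector of the Hermitian operator $\pi_\lambda(e^{-iV})$ with eigenvalue $e^{\varrho|\lambda|}$, for a suitable $V$ of length $\varrho$. So $|\langle K_\lambda u,\pi_\lambda(g)v\rangle|\le C_\varrho e^{-\varrho|\lambda|}|u|$ for all $u$ and $g$. Schur orthogonality gives
$$\|K_\lambda\|\le C_\varrho\sqrt{d_\lambda}\,e^{-\varrho|\lambda|}.$$
Since $\varrho$ is arbitrary, the Fourier series $\sum d_\lambda\operatorname{tr}(K_\lambda\pi_\lambda(y^{-1}))$ converges locally uniformly on $\mathsf G_{\mathbb C}$. ∎

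### B.4 Proof of Corollary 3.4

By (1.2) and the symmetry of $k$,
$$(\rho_0/\varphi_0)(x)=\int k(y^{-1}x)\,\varphi_T(y)\,dy .$$
This is holomorphic on $\Xi_\kappa$, and the same argument applies at the other endpoint.

For sharpness, put $\varphi=C+\sum_{\lambda\ne0}d_\lambda e^{-\sqrt{|\lambda|}}\chi_\lambda$. It is real and smooth, and positive for large $C$. Take $\rho_0=\rho_T$ proportional to $\varphi\cdot(k*\varphi)$. By uniqueness, both factors are multiples of $\varphi$, so both quotients are multiples of $k*\varphi$.

The nontrivial coefficients of $k*\varphi$ are $\hat k_\lambda e^{-\sqrt{|\lambda|}}$. The right side of (A.1) decays exponentially and absorbs a factor $e^{\sqrt{|\lambda|}}$. Hence $\Omega(k*\varphi)=\Omega(k)$. ∎

### B.5 Proof of Theorem 3.5

**Upper bound on the coefficients.** For $\kappa'<\kappa$, apply Lemma A.3 at the finitely many vertices of the polytope $\{H\in\mathfrak t:\|\operatorname{ad}H\|\le\kappa'\}$. This gives
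$$|\hat k_\lambda|\le C_{\kappa'}\,e^{-\kappa'\deg\lambda}. \tag{B.8}$$

**Lower bound on the coefficients.** With $e_3$ as in Theorem 3.2, expand $k(e^{ze_3})=\sum_{n\in\frac12\mathbb Z}c_ne^{-inz}$ for $|\operatorname{Im}z|<\kappa$. Only representations with $\deg\lambda\ge|n|$ contribute to $c_n$, so
$$|c_n|\le\sum_{\deg\lambda\ge|n|}d_\lambda^2\,|\hat k_\lambda| .$$
Put $\mu=2h^\vee-2\ge2$ and
$$G_L(z)=L^{-\mu}\,k\big(e^{i(\kappa-z/L)e_3}\big)=L^{-\mu}\sum_nc_ne^{\kappa n}e^{-zn/L},\qquad 0<\operatorname{Re}z<\kappa L .$$
By Theorem 3.2, $|G_L(z)|\le C(\operatorname{Re}z)^{-\mu}$, and $G_L(z)\to C'z^{-\mu}$ for real $z$, with $C'>0$. Vitali's theorem extends this convergence to $\operatorname{Re}z>0$.

Fix $0<\delta<1$ and a nonzero $\psi\ge0$ in $C_c^\infty(1,1+\delta)$. Write $\psi(x)=\int_{\mathbb R}\hat\psi(t)e^{-itx}dt$. By dominated convergence,
$$L^{-\mu}\sum_nc_ne^{\kappa n}e^{-n/L}\psi(n/L)=\int_{\mathbb R}\hat\psi(t)\,G_L(1+it)\,dt\longrightarrow\frac{C'}{\Gamma(\mu)}\int_0^\infty\psi(x)e^{-x}x^{\mu-1}dx>0 .$$
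The sum has $O(L)$ nonzero terms. For every large $L$, some $n\in(L,(1+\delta)L)$ therefore has $|c_n|\ge e^{-\kappa(1+\delta)L}$.

By (B.8), the representations with $\deg\lambda>2L$ contribute at most $e^{-(2\kappa-o(1))L}$ to $c_n$. For the others, $\sum d_\lambda^2$ is polynomial in $L$. Letting $\delta\to0$ and using (B.8) again gives
$$\max_{\deg\lambda>L}|\hat k_\lambda|=e^{-(\kappa+o(1))L}.$$

**Lower bound on the calibration error.** The laws $P'$ and $P^{\rm SB}$ have the same conditional laws given the endpoints. Hence $\|P'-P^{\rm SB}\|_{\rm TV}=\frac12\|\Gamma'-\Gamma^*\|_1$.

Normalize $\int k'=1$ and take Haar marginals. The two couplings then have densities $k'(x^{-1}y)$ and $k(x^{-1}y)$. If $k'$ has bandwidth $L$ and $\deg\lambda>L$, then
$$\|\Gamma'-\Gamma^*\|_1\ge\Big\|\int(k-k')\,\pi_\lambda\,dg\Big\|=|\hat k_\lambda| .$$

**Upper bound on the calibration error.** Let $k'$ be the character series of $k$ truncated at degree $L$. By (B.8) and the strict positivity of $k$, it is positive for large $L$, and $\|\log(k/k')\|_\infty\le e^{-(\kappa-o(1))L}$.

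The couplings $\Gamma^*$ and $\Gamma'$ have the same marginals, so the logarithms of the scaling factors integrate to zero against $\Gamma^*-\Gamma'$. Pinsker's inequality now gives
$$\|\Gamma^*-\Gamma'\|_1^2\le\mathrm{KL}(\Gamma^*\|\Gamma')+\mathrm{KL}(\Gamma'\|\Gamma^*)=\int\log\frac k{k'}\,d(\Gamma^*-\Gamma')\le\Big\|\log\frac k{k'}\Big\|_\infty\|\Gamma^*-\Gamma'\|_1 .$$
This bound is uniform in the marginals. Therefore $\mathcal E_L=e^{-(\kappa+o(1))L}$, and truncation attains this rate. ∎
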